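# Resampling Noise Lowers the Worst-case Iteration Complexity of Trust Region Methods with Exact Subproblem Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic trust region method of Liu, Liu, Hsieh and Tao comes with an $\mathcal O(\varepsilon^{-2})$ iteration bound, the same as with exact derivatives. We determine how far this bound can be improved when the subproblems are solved exactly and the sampling noise is bounded and non-degenerate. We consider objectives with a bounded Lipschitz Hessian in a fixed dimension $d\ge2$, with exact function values. Each iteration draws independent gradient and Hessian batches of sizes $b_g\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$ and $b_B\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$. The worst-case number of iterations needed to reach an $(\varepsilon,\mathcal O(\sqrt\varepsilon))$ second-order point is then
$$\min\{\varepsilon^{-2},\ \sqrt{b_g/\varepsilon},\ \sqrt{b_B}/\varepsilon\}$$
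up to a factor $\sqrt{\log(1/\varepsilon)}$. The smallest batches therefore give $\tilde{\mathcal O}(\varepsilon^{-3/2})$ iterations, and larger batches make the worst case slower. The gain depends on resampling. In dimension four, with exact Hessians, we construct functions on which a random gradient error that is drawn only once still leaves $\Omega(\varepsilon^{-2})$ iterations.

## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
whose components are smooth and may be non-convex. At an iterate $x_k$, a trust region method minimizes the model
$$m_k(s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle \tag{2}$$
over a ball. It accepts the step if the actual decrease is a fixed fraction of the predicted decrease.

Liu, Liu, Hsieh and Tao [1] analyze a stochastic version, STR, in which $g_k$ and $B_k$ come from batches of fixed size. Their bound for reaching gradient norm $\varepsilon$ is of order $\varepsilon^{-2}$, against $\varepsilon^{-3/2}$ for cubic regularization. Their experiments point the other way: STR runs faster than cubic regularization, and fixed batches run faster than growing ones.

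With exact derivatives, the exponent 2 cannot be lowered [3, 4]. An analysis that uses only an upper bound on the sampling error must cover the exact method, so it cannot do better. We ask what happens when the sampling error is also known to be present. Our contributions are as follows.

- We show that non-degenerate noise in either the gradient or the Hessian lowers the exponent to $3/2$, provided that the subproblems are solved exactly. The model, the ratio test and the radius update are unchanged.
- We construct matching examples for all admissible batch sizes. In fixed dimension they match for every non-degenerate family of deviations $f_i-f$, up to the square root of a logarithm. For isotropic gradient noise they also give the dependence on the dimension.
- We construct slow examples that survive a random linear perturbation drawn once. Randomness without resampling is therefore not enough.

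All bounds count iterations. They do not improve the sample complexity of variance-reduced methods [20].

### 1.1 Our results

The table lists worst-case iteration counts under the assumptions of Section 2, with exact subproblem solutions and exact function values. "Minimal" batches have $b_g\asymp\varepsilon^{-2}\log(1/\varepsilon)$ and $b_B\asymp\varepsilon^{-1}\log(1/\varepsilon)$. The dimension is fixed except in the third row, and tildes hide logarithms of $1/\varepsilon$.

| Derivative estimates | Iterations | Result |
|---|---|---|
| Fresh non-degenerate batches, at least minimal | $\tilde\Theta(\min\{\varepsilon^{-2},\sqrt{b_g/\varepsilon},\sqrt{b_B}/\varepsilon\})$ | Corollary 1 |
| Fresh non-degenerate minimal batches | $\tilde\Theta(\varepsilon^{-3/2})$ | Corollary 1 |
| Exact Hessian, minimal batch of isotropic gradient noise | $\tilde\Theta(\min\{\varepsilon^{-2},\sqrt d\,\varepsilon^{-3/2}\})$ | Corollary 2 |
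| Batches that start minimal and grow geometrically | $\Theta(\varepsilon^{-2})$ | Corollary 2 |
| Exact Hessian, one frozen gradient error, $d\ge4$ | $\Omega(\varepsilon^{-2})$ | Theorem 3 |

### 1.2 Related Work

Cartis, Gould and Toint [3, 4] showed that Newton's method and standard trust region methods can need order $\varepsilon^{-2}$ iterations. Our examples borrow their division of roles: one variable keeps the gradient large while a nearly flat variable takes long steps. We also borrow their technique of interpolating prescribed Taylor data. Our examples must in addition work for random iterates.

The rate $\varepsilon^{-3/2}$ is attained by cubic regularization [6], and no method improves it in high dimension [5]. Trust region methods attain it, at least up to logarithms, after changes to the acceptance rule, the radius update or the model [7, 8, 9]. The recent paper [10] also argues that the $\varepsilon^{-2}$ behavior is not intrinsic to trust regions. We keep the classical rules and ask what sub-sampling does to them.

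Analyses of trust region methods with inexact or random models [1, 11–15] treat the error as something to be tolerated. Their first-order complexity bounds are of order $\varepsilon^{-2}$. Our count of favorable iterations follows Gratton, Royer, Vicente and Zhang [13], but for us a favorable iteration is one whose model is not too close to a degenerate one.

Noise is known to help first-order methods leave saddle points [16]. In particular, Daneshmand, Kohler, Lucchi and Hofmann [17] assume that stochastic gradients vary along the leftmost eigenvector of the Hessian. Our condition on the gradient is of the same kind. We use it at points that need not be saddles, where the model is nearly singular.

Smoothed analysis [18] perturbs the input once. Cortild and Cartis [19] develop it for gradient, conjugate gradient, cubic Newton and Gauss–Newton methods. Theorem 3(ii) is a negative result of this type for trust region methods under linear perturbations.

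Section 2 states the assumptions and Section 3 treats sub-sampling. Section 4 gives the upper bound, Section 5 the examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1 (Lipschitz Continuous).** The Hessian of $f$ is $L$-Lipschitz, $\|\nabla^2f(x)\|\le\kappa$ for all $x$, and $f(x_0)-\inf f\le D$.

The algorithm has parameters $0<\eta<1$, $0<r_1<1\le r_2$ and $0<\Delta_0\le\Delta_{\max}$. Put
$$\beta=\Big(\frac{(1-\eta)r_1}{20}\Big)^2,\qquad \bar\Delta=\sqrt{\beta\varepsilon/L},\qquad \theta=\frac{\log(1/r_1)}{\log(r_2/r_1)}.$$
Throughout, $\varepsilon\le c_0\min\{\kappa^2/L,\ L\Delta_0^2,\ (LD^2)^{1/3},\ D/\Delta_0\}$ for a small absolute constant $c_0$.

**Assumption 2 (Approximate).** At iteration $k$,
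$$\|g_k-\nabla f(x_k)\|\le\beta\varepsilon,\qquad \|B_k-\nabla^2f(x_k)\|\le L\bar\Delta.$$
The function estimate $h$ has error at most $\varepsilon_h\|s_k\|^2$ at $x_k$ and at $x_k+s_k$, where $0\le\varepsilon_h\le L\bar\Delta$.

Up to constants, these are the accuracy conditions of [1] for the tolerances $(\varepsilon,\sqrt{L\varepsilon})$. Exact function values correspond to $\varepsilon_h=0$.

The next two assumptions concern the deviations $\varphi_i=f_i-f$, which have mean zero.

**Assumption 3 (Bound).** For all $i$ and $x$, $\|\nabla\varphi_i(x)\|\le H_1$ and $\|\nabla^2\varphi_i(x)\|\le H_2$.

**Assumption 4 (Non-degenerate).** There are $\nu_g,\nu_B>0$ such that, for all $x$, all vectors $u$ and all symmetric matrices $M$,
$$\text{(a)}\quad\frac1n\sum_i\langle\nabla\varphi_i(x),u\rangle^2\ge\nu_g^2\|u\|^2,\qquad \text{(b)}\quad\frac1n\sum_i\langle\nabla^2\varphi_i(x),M\rangle^2\ge\nu_B^2\|M\|_F^2.$$

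For example, Assumptions 3 and 4 hold for the family $\pm\cos(x_j+x_l)$, $\pm\sin(x_j+x_l)$ with $1\le j\le l\le d$.

**Definition 1 (Optimality).** A point $x$ is *$\varepsilon$-optimal* if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L\varepsilon}$. We write $N_\varepsilon$ for the index of the first $\varepsilon$-optimal iterate.

## 3 Sub-sampling for finite-sum minimization

At every iteration, $g_k$ is the mean of $b_g$ component gradients and $B_k$ is the mean of $b_B$ component Hessians. All indices are uniform, independent and newly drawn. A batch size of $\infty$ stands for the exact derivative. Probabilities in this section are conditional on the previous iterations.

The usual concentration inequalities [21, Theorem 3.5], [22, Theorem 1.3] bound the errors from above.

**Lemma 1.** Under Assumption 3, for all $t>0$,
$$\Pr(\|g_k-\nabla f(x_k)\|\ge t)\le2e^{-b_gt^2/(2H_1^2)},\qquad \Pr(\|B_k-\nabla^2f(x_k)\|\ge t)\le2d\,e^{-b_Bt^2/(8H_2^2)}.$$

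We also need bounds in the opposite direction. Let $\omega_k=\lambda_{\min}(B_k)$, and let $u_k$ be a corresponding unit eigenvector, chosen as a function of $B_k$ alone.

**Lemma 2.** Suppose that Assumption 3 holds, and let $t>0$. Under Assumption 4(a),
$$\Pr(|\langle g_k,u_k\rangle|<t)\le\frac{t\sqrt{b_g}}{\nu_g}+\frac{2H_1}{\nu_g\sqrt{b_g}}.$$
Under Assumption 4(b), with an absolute constant $C$,
$$\Pr(|\omega_k|<t)\le\frac{t\sqrt{d\,b_B}}{\nu_B}+\frac{Cd^3H_2}{\nu_B\sqrt{b_B}}.$$

## 4 Stochastic Trust Region method

Algorithm 1 is the method of [1], with a subproblem solver that returns a global minimizer.

> **Algorithm 1 (STR).** For $k=0,1,\dots$:
>
> 1. Form $g_k$ and $B_k$.
> 2. Let $s_k$ minimize $m_k(s)$ subject to $\|s\|\le\Delta_k$, and put $P_k=m_k(0)-m_k(s_k)$.
> 3. Put $\rho_k=\big(h(x_k)-h(x_k+s_k)-2\varepsilon_h\|s_k\|^2\big)/P_k$, with $\rho_k=0$ if $P_k=0$.
> 4. If $\rho_k\ge\eta$, accept: $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{\Delta_{\max},r_2\Delta_k\}$.
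> 5. Otherwise reject: $x_{k+1}=x_k$ and $\Delta_{k+1}=r_1\Delta_k$.

### 4.1 Bounds on the step and the radius

The first lemma says that a long step can predict a small decrease only if two particular numbers are both close to zero.

**Lemma 3.** At every iteration,
$$P_k\ge\tfrac12\max\big\{|\langle g_k,u_k\rangle|\,\|s_k\|,\ |\omega_k|\,\|s_k\|^2\big\}.$$

The second lemma says that accepted steps stay long until shortly before the end. Let $j$ be the first rejected iteration with $\Delta_j\le\bar\Delta$, with $j=\infty$ if there is none. Put
$$T_2=1+\Big\lceil\frac{\log\max\{1,4\kappa\bar\Delta/\varepsilon\}}{\log(1/r_1)}\Big\rceil.$$

**Lemma 4.** Suppose that Assumption 1 holds, and that Assumption 2 holds at the iterations concerned.

1. For $k\le j$ we have $\Delta_k\ge r_1\bar\Delta$.
2. If iteration $k<j$ is accepted and $x_{k+1}$ is not $\varepsilon$-optimal, then $\|s_k\|\ge r_1\bar\Delta$.
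3. If $j<\infty$, then $N_\varepsilon\le j+T_2$.

### 4.2 Convergence and iteration complexity

We measure the distance of the model from degeneracy by
$$\chi_k=\max\big\{|\langle g_k,u_k\rangle|,\ \sqrt{\varepsilon/L}\,|\omega_k|\big\}.$$
The next theorem applies to any random estimates, whether or not they come from sub-sampling.

**Theorem 1.** Suppose that Assumption 1 holds. Let $a\ge0$ satisfy
$$\Pr(\chi_k<a\mid\text{previous iterations})\le\theta/4\qquad\text{for every }k. \tag{3}$$
For $0<\delta<1$, put
$$T=\Big\lceil C D\min\Big\{\frac{\kappa}{\varepsilon^2},\ \frac{\sqrt L}{a\sqrt\varepsilon}\Big\}+C\log\frac{L\Delta_0^2+\kappa^2/L}{\varepsilon\delta}\Big\rceil,$$
where $C$ depends only on $\eta,r_1,r_2$. Then $\Pr(N_\varepsilon>T)\le\delta+\delta'$, where $\delta'$ is the probability that Assumption 2 fails in one of the first $T$ iterations.

Condition (3) always holds with $a=0$, which gives the usual $\varepsilon^{-2}$ bound. With $a\asymp\varepsilon$, the leading term becomes $D\sqrt L\,\varepsilon^{-3/2}$.

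## 5 Examples of slow convergence

In this section $\varepsilon_h=0$. The examples also apply when $\varepsilon_h>0$, because Assumption 2 allows function errors that cancel the correction in $\rho_k$.

### 5.1 Fresh samples

The first example tolerates arbitrary errors, provided that they are small along one direction. Write $\xi_k=g_k-\nabla f(x_k)$ and $E_k=B_k-\nabla^2f(x_k)$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $d\ge2$, and let
$$\varepsilon\ge a_0\ge a_1\ge\dots\ge a_T\ge\frac{\sqrt L\,\varepsilon^{3/2}}{\kappa},\qquad \sqrt{\varepsilon/L}\,\sum_{k=0}^Ta_k\le cD.$$
Then there are $f$ and $x_0$ satisfying Assumption 1 such that $\|\nabla f(x_k)\|>\varepsilon$ for all $k\le T$ whenever the errors satisfy, for all $k<T$,
$$\|\xi_k\|\le\varepsilon,\qquad\|E_k\|\le c\sqrt{L\varepsilon},\qquad|(\xi_k)_1|\le a_k,\qquad|(E_k)_{11}|\le c\,a_k\sqrt{L/\varepsilon}. \tag{4}$$

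This shows that the leading term of Theorem 1 is sharp up to constants for all sufficiently small $a/\varepsilon$. Take exact gradients and $E_k=\zeta_kI$, with independent $\zeta_k$ uniform on $[-\zeta,\zeta]$ and $\zeta\le\min\{c,\sqrt\beta\}\sqrt{L\varepsilon}$. Condition (3) holds with $a=\theta\zeta\sqrt{\varepsilon/L}/4$. Theorem 2 applies with every $a_k$ equal to $\max\{\zeta\sqrt{\varepsilon/L}/c,\ \sqrt L\varepsilon^{3/2}/\kappa\}$.

For sub-sampling we obtain the following law. In both corollaries $\Lambda=\log(1/\varepsilon)$, $\varepsilon$ is sufficiently small, and constants may depend on the fixed parameters.

**Corollary 1.** Fix $d\ge2$ and deviations $\varphi_i$ satisfying Assumptions 3 and 4. Let $b_g\ge C\Lambda\varepsilon^{-2}$ and $b_B\ge C\Lambda\varepsilon^{-1}$, and put
$$T_*=\min\{\varepsilon^{-2},\ \sqrt{b_g/\varepsilon},\ \sqrt{b_B}/\varepsilon\}.$$
Run STR on the components $f_i=f+\varphi_i$.

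1. For every $f$ satisfying Assumption 1, $N_\varepsilon\le CT_*$ with probability at least $0.9$.
2. For some $f$ satisfying Assumption 1, $N_\varepsilon\ge cT_*/\sqrt\Lambda$ with probability at least $0.9$.

If a batch size is $\infty$, the corresponding half of Assumption 4 is not needed.

**Corollary 2.** The following bounds hold in the same worst-case sense.

1. In the setting of Corollary 1, suppose that both batch sizes double every $m$ iterations, with $m$ fixed. Then $N_\varepsilon=\Theta(\varepsilon^{-2})$.
2. Let $\varphi_i(x)=\langle\sigma_i,x\rangle$, where $\sigma_i$ ranges over $\{\pm d^{-1/2}\}^d$, and let $b_g\ge C\Lambda\varepsilon^{-2}$. Then $N_\varepsilon$ is of order $\min\{\varepsilon^{-2},\sqrt{d\,b_g/\varepsilon}\}$ up to a factor $\sqrt\Lambda$. The constants do not depend on $d\ge2$.

### 5.2 Frozen samples

Suppose now that the deviations are linear and that one sample is drawn and kept. The gradient error is then a fixed random vector $\xi$, and the Hessian is exact. A single function can be slow for most values of $\xi$. Its first Newton step measures one coordinate of $\xi$ and places the iterate on a route that cancels that coordinate.

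**Theorem 3.** Let $d\ge4$, and let $\xi$ be any random vector with $\Pr(\|\xi\|\le\varepsilon)\ge0.9$. Let $g_k=\nabla f(x_k)+\xi$ and $B_k=\nabla^2f(x_k)$ for all $k$. Consider two choices of function values in the ratio test:

- (i) $h=f$;
- (ii) $h=f_\xi:=f+\langle\xi,\cdot\rangle$.

For each choice there are $f$ and $x_0$ satisfying Assumption 1, which depend on $\xi$ only through its distribution, such that with probability at least $0.7$,
$$\|\nabla f(x_k)\|>\varepsilon\quad\text{and}\quad\|\nabla f_\xi(x_k)\|>\varepsilon\qquad\text{for all }k\le\frac{cD\min\{\kappa,L\Delta_0\}}{\varepsilon^2}.$$
Here $c$ is an absolute constant. In case (ii), $f_\xi$ also satisfies Assumption 1 on this event.

Case (i) differs from Corollary 2(2) only in that the sample is not redrawn. Case (ii) is the exact trust region method applied to a randomly perturbed objective. In both cases, all the steps counted are full Newton steps.

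## 6 Conclusion

With exact subproblem solutions and fresh non-degenerate samples, the $\varepsilon^{-2}$ bound of [1] improves to $\min\{\varepsilon^{-2},\sqrt{b_g/\varepsilon},\sqrt{b_B}/\varepsilon\}$ in fixed dimension. This is sharp up to $\sqrt{\log(1/\varepsilon)}$. In the worst case, the smallest admissible batches need the fewest iterations as well as the least work per iteration.

We have not treated truncated subproblem solvers or batches too small for Assumption 2, so we do not claim to explain the experiments of [1]. The sharp dependence on $d$ when only the Hessian is sampled also remains open.

## A Proof for Sub-sampling

**Proof of Lemma 2.** Condition on $B_k$, which fixes $u_k$. Then $\langle g_k,u_k\rangle$ is the mean of $b_g$ independent copies of a variable with variance $\sigma^2\ge\nu_g^2$ and centered third absolute moment at most $H_1\sigma^2$. By the Berry–Esseen theorem, its distribution function is within $H_1/(\nu_g\sqrt{b_g})$ of the Gaussian one with the same mean and variance. That Gaussian gives mass at most $t\sqrt{b_g}/\nu_g$ to any interval of length $2t$. This proves the first bound.

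For the second bound we use the following theorem [23]. Let $X_1,\dots,X_b$ be i.i.d. centered vectors in $\mathbb R^m$ with invertible covariance $\Sigma$. On every convex set, the law of their mean differs from the Gaussian law with the same mean and covariance by at most $Cm^{1/4}\,\mathbb E\|\Sigma^{-1/2}X_1\|^3/\sqrt b$.

Apply this to the matrices $\nabla^2\varphi_i(x_k)$ with the Frobenius inner product, so that $m\le d^2$. We have $\mathbb E\|\Sigma^{-1/2}X_1\|^2=m$ and $\|\Sigma^{-1/2}X_1\|\le\sqrt d\,H_2/\nu_B$. The error is therefore at most $Cd^3H_2/(\nu_B\sqrt{b_B})$. The event $|\lambda_{\min}|<t$ is the difference of the nested convex sets $\{\lambda_{\min}>-t\}$ and $\{\lambda_{\min}\ge t\}$, so it remains to bound its Gaussian probability.

The Gaussian matrix has covariance at least $\nu_B^2/b_B$ times the identity. It can therefore be written as $Z+\zeta\nu_BI/\sqrt{d\,b_B}$, with $\zeta$ standard normal and independent of $Z$. The second summand translates every eigenvalue by the same amount. Conditioning on $Z$ gives the bound $t\sqrt{d\,b_B}/\nu_B$. ∎

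## B Proof for Stochastic Trust Region

We use two standard facts [2, Chapters 6 and 7]. First, there is a multiplier $\lambda_k\ge0$ such that
$$(B_k+\lambda_kI)s_k=-g_k,\qquad B_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0.$$
Consequently,
$$P_k=\tfrac12\langle s_k,(B_k+\lambda_kI)s_k\rangle+\tfrac12\lambda_k\|s_k\|^2. \tag{5}$$
Second, comparison with the Cauchy step and with $\pm\Delta_ku_k$ gives
$$P_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\},\qquad P_k\ge-\tfrac12\omega_k\Delta_k^2. \tag{6}$$

**Proof of Lemma 3.** By (5), $2P_k\ge(\omega_k+2\lambda_k)\|s_k\|^2$. Since $\lambda_k\ge\max\{0,-\omega_k\}$, we have $\omega_k+2\lambda_k\ge|\omega_k|$. Also,
$$|\langle g_k,u_k\rangle|=(\omega_k+\lambda_k)|\langle s_k,u_k\rangle|\le(\omega_k+2\lambda_k)\|s_k\|.$$
The two bounds follow. ∎

**Proof of Lemma 4.** Recall that $L\bar\Delta^2=\beta\varepsilon$. For $\|s\|\le\bar\Delta$, Taylor's theorem and Assumption 2 give
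$$\begin{aligned}
|f(x_k+s)-m_k(s)|&\le2\beta\varepsilon\|s\|,\\
\|\nabla f(x_k+s)-g_k-B_ks\|&\le3\beta\varepsilon,\\
\|\nabla^2f(x_k+s)-B_k\|&\le2L\bar\Delta.
\end{aligned} \tag{7}$$
Let $A_k=f(x_k)-f(x_k+s_k)$. The numerator of $\rho_k$ lies between $A_k-4\varepsilon_h\|s_k\|^2$ and $A_k$. Hence every accepted step has $A_k\ge\eta P_k$, and every rejected iteration with $\Delta_k\le\bar\Delta$ has
$$P_k\le\frac{6\beta\varepsilon\Delta_k}{1-\eta}. \tag{8}$$

*Part 1.* We have $\Delta_0\ge\bar\Delta$. Before iteration $j$, the radius decreases only from values above $\bar\Delta$.

*Part 2.* If $\|s_k\|<r_1\bar\Delta$, then $\|s_k\|<\Delta_k$. Thus $\lambda_k=0$, $g_k+B_ks_k=0$ and $B_k\succeq0$. By (7), $x_{k+1}$ is $\varepsilon$-optimal.

*Part 3.* By (6), (8) and part 1, $-\omega_j\le12L\bar\Delta/((1-\eta)r_1)$. By (7), every point $x$ within distance $\bar\Delta$ of $x_j$ satisfies
$$\lambda_{\min}(\nabla^2f(x))\ge-\frac{14L\bar\Delta}{(1-\eta)r_1}\ge-\sqrt{L\varepsilon}. \tag{9}$$
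If $\|\nabla f(x_j)\|\le\varepsilon$, we are done.

Otherwise, as long as the iterate remains at $x_j$, we have $\|g_k\|\ge\varepsilon/2$ and $\|B_k\|\le2\kappa$. Once $\Delta_k\le\varepsilon/(4\kappa)$, (6) gives $P_k\ge\varepsilon\Delta_k/4$, which is incompatible with (8). So there is a first accepted iteration $k>j$, and $k+1\le j+T_2$.

Iteration $k-1$ was rejected at the same point, with radius $\Delta_k/r_1\le\bar\Delta$. By Assumption 2, the models $m_{k-1}$ and $m_k$ differ at $s_k$ by at most $3\beta\varepsilon\Delta_k$. Since $s_k$ was feasible at iteration $k-1$,
$$P_k\le P_{k-1}+3\beta\varepsilon\Delta_k\le\frac{9\beta\varepsilon\Delta_k}{(1-\eta)r_1}.$$
By (5) and complementarity, $\|g_k+B_ks_k\|=\lambda_k\Delta_k\le2P_k/\Delta_k$. Now (7) gives
$$\|\nabla f(x_{k+1})\|\le\frac{21\beta\varepsilon}{(1-\eta)r_1}\le\varepsilon.$$
Together with (9), this shows that $x_{k+1}$ is $\varepsilon$-optimal. ∎

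**Proof of Theorem 1.** Put $T_1=T-T_2$. By (3) and the Azuma–Hoeffding inequality, at most $\theta T_1/2$ indices $k<T_1$ have $\chi_k<a$, except with probability $e^{-\theta^2T_1/8}\le\delta$.

Suppose that this event occurs, that Assumption 2 holds in the first $T$ iterations, and that $N_\varepsilon>T$. We derive a contradiction.

Lemma 4(3) gives $j>T_1$. Let $S$ be the number of accepted iterations among the first $T_1$. Then
$$r_1\bar\Delta\le\Delta_{T_1}\le\Delta_0r_2^Sr_1^{T_1-S}.$$
Hence $S\ge\theta T_1-T_0$, where $T_0=\log(\Delta_0/(r_1\bar\Delta))/\log(r_2/r_1)$.

At least $\theta T_1/2-T_0$ of these accepted iterations have $\chi_k\ge a$. By Lemmas 3 and 4(2), each of them decreases $f$ by at least $\frac12\eta r_1^2\beta\,a\sqrt{\varepsilon/L}$. No iteration increases $f$, so
$$(\theta T_1/2-T_0)\,a\sqrt{\varepsilon/L}\le CD. \tag{10}$$

In addition, at a point that is not $\varepsilon$-optimal, either $\|g_k\|\ge\varepsilon/2$ or $\omega_k\le-\frac12\sqrt{L\varepsilon}$. Using (6), $\Delta_k\ge r_1\bar\Delta$ and $\sqrt{L\varepsilon}\le\kappa$, we obtain $P_k\ge c\varepsilon^2/\kappa$ in both cases. Therefore
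$$(\theta T_1-T_0)\,\varepsilon^2/\kappa\le CD. \tag{11}$$

If the constant in the definition of $T$ is large enough, one of (10) and (11) fails. ∎

## C Proof for the Examples

Both constructions glue together quadratics placed on a lattice. Write $x=(y,z)$ with $y\in\mathbb R^m$, $m\le3$ and $z\in\mathbb R^{d-m}$. Let $\mathbf e$ be the first coordinate vector of the $z$-space.

**Lemma 5.** There is an absolute constant $C_0\ge100$ with the following property. For each $v\in\mathbb Z^m$, suppose that we are given:

- a number $V(v)$, where the values at neighboring lattice points differ by at most $500$;
- a polynomial $Q_v(y)$ of degree at most two whose coefficients in $y-v$ have modulus at most $200$;
- a number $t_v\in[-3,3]$.

Then for every $K\ge C_0$ there is a smooth function $F$ such that:

1. $\nabla^2F$ is $C_0$-Lipschitz and $\|\nabla^2F\|\le2K$;
2. on the cell $\{\|y-v\|_\infty\le0.4,\ |\langle z,\mathbf e\rangle|\le0.4\}$,
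$$F(y,z)=V(v)+Q_v(y)+\tfrac K2\|z\|^2+t_v\langle z,\mathbf e\rangle;$$
3. $F(y,z)\ge V(v)-C_0+\frac K2\|z\|^2$ whenever $v$ is a lattice point nearest to $y$.

*Proof.* Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-0.4,0.4]$, vanishes outside $(-0.6,0.6)$, and satisfies $\sum_{l\in\mathbb Z}\psi(t-l)=1$. Put
$$F(y,z)=\tfrac K2\|z\|^2+\sum_v\Big(\prod_{l=1}^m\psi(y_l-v_l)\Big)\Big[V(v)+Q_v(y)+t_v\langle z,\mathbf e\rangle\,\psi(\langle z,\mathbf e\rangle)\Big].$$
Property 2 is immediate. Near any point, at most $2^m$ weights are nonzero, and they sum to one. Subtract from each bracket the value of $V$ at a nearest lattice point. The remaining brackets and their first three derivatives are bounded by an absolute constant. This gives properties 1 and 3. ∎

**Scaling.** In both proofs we set
$$R=\sqrt{C_0\varepsilon/L},\qquad K=\frac{\kappa R}{2\varepsilon},\qquad f(x)=\varepsilon R\,F(x/R).$$
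Then $\nabla^2f$ is $L$-Lipschitz and bounded by $\kappa$. The algorithm commutes with this scaling, so we run it on $F$. In the new units:

- the gradient tolerance is $1$ and the initial radius is $\Delta_0/R$;
- gradient errors are divided by $\varepsilon$, and Hessian errors by $\varepsilon/R$;
- the permitted initial gap is $D/(\varepsilon R)$.

By the standing condition on $\varepsilon$, the numbers $K$, $\Delta_0/R$ and $D/(\varepsilon R)$ exceed any absolute constant that we need.

**Proof of Theorem 2.** Take $m=1$ and write $y=w$. Put $\alpha_k=a_k/\varepsilon\in[1/K,1]$ and $\mu_k=100\alpha_k$. For $0\le k\le T$, define
$$Q_k(w)=\tfrac12\mu_k(w-k-1)^2,\qquad t_k=3(-1)^k,\qquad V(k)=-5\sum_{l<k}\mu_l.$$
At all other lattice points put $Q=t=0$, and extend $V$ as a constant on each side. Start at $x_0=(0,3\mathbf e/K)$.

By Lemma 5(3), the initial gap is at most $700\sum_k\alpha_k+C_0$. This is at most $D/(\varepsilon R)$ when $c$ is small. If also $c\le C_0^{-1/2}$, then (4) becomes
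$$\|\xi_k\|\le1,\qquad\|E_k\|\le1,\qquad|(\xi_k)_w|\le\alpha_k,\qquad|(E_k)_{ww}|\le\alpha_k.$$

We prove by induction that all steps are accepted and that
$$|w_k-k|\le0.4,\qquad\|Kz_k-t_k\mathbf e\|\le3. \tag{12}$$
Under (12), $x_k$ lies in the cell of $k$, and $\|\nabla_zF(x_k)\|=\|Kz_k+t_k\mathbf e\|\in[3,9]$. This gives the required lower bound on the gradient.

Assume (12) for some $k<T$, and drop the index $k$ from $\alpha,\mu,\xi,E,B$. The true Hessian is $A=\operatorname{diag}(\mu,KI)$. Since $1/K\le\alpha$ and $K\ge100$, every vector $s$ satisfies
$$|\langle s,Es\rangle|\le\alpha s_w^2+2|s_w|\|s_z\|+\|s_z\|^2\le11\alpha s_w^2+\Big(\frac1{10\alpha}+1\Big)\|s_z\|^2\le0.11\langle s,As\rangle.$$
Thus $B\succ0$.

Let $s=-B^{-1}g_k$, and let $s^*$ be the step from $x_k$ to $(k+1,t_{k+1}\mathbf e/K)$. Then $A(s-s^*)=-\xi-Es$. With $X=|s_w|$ and $Z=K\|s_z\|$, this gives
$$|s_w-s_w^*|\le\frac{1+X+Z}{100},\qquad K\|s_z-s_z^*\|\le1+X+\frac Z{100}. \tag{13}$$
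Since $|s_w^*|\le1.4$ and $K\|s_z^*\|\le9$, these inequalities imply $X\le1.55$ and $Z\le11.7$. Hence $\|s\|\le2\le\Delta_k$, and $s_k=s$. Substituting the bounds on $X$ and $Z$ into (13) shows that $x_k+s$ satisfies (12) with index $k+1$.

It remains to check acceptance. Using $1/K\le\mu/100$, we have
$$P_k=\tfrac12\langle s,Bs\rangle\le0.56\,(\mu X^2+Z^2/K)\le3\mu_k.$$
At any point satisfying (12) with index $l$, the value of $F$ is $V(l)-9/(2K)+Y$, where
$$0\le Y=\tfrac12\mu_l(w-l-1)^2+\frac{\|Kz+t_l\mathbf e\|^2}{2K}\le2\mu_l.$$
The actual decrease is therefore at least $5\mu_k-2\mu_{k+1}\ge3\mu_k\ge P_k$. The step is accepted. ∎

**Proof of Corollary 1.** By Lemma 1 and a union bound, with probability at least $0.95$ the first $C\varepsilon^{-2}$ iterations satisfy
$$\|\xi_k\|\le C\sqrt{\Lambda/b_g},\qquad\|E_k\|\le C\sqrt{\Lambda/b_B}. \tag{14}$$
If the constant in the lower bounds on the batch sizes is large enough, (14) implies Assumption 2 and the first two conditions in (4).

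For part 1, Lemma 2 gives (3) with $a=c\max\{b_g^{-1/2},\sqrt{\varepsilon/b_B}\}$. Apply Theorem 1 with $\delta=0.05$. Its logarithmic term is dominated by $T_*\ge\varepsilon^{-3/2}$.

For part 2, apply Theorem 2 with every $a_k$ equal to
$$\bar a=\max\Big\{C\sqrt{\Lambda/b_g},\ C\sqrt{\varepsilon\Lambda/b_B},\ \sqrt L\,\varepsilon^{3/2}/\kappa\Big\}\le\varepsilon.$$
Then (14) implies (4). We may take $T$ of order $1/(\bar a\sqrt\varepsilon)\ge cT_*/\sqrt\Lambda$. ∎

**Proof of Corollary 2.** In part 1, the bounds (14) at iteration $k$ gain a factor $2^{-\lfloor k/m\rfloor/2}$. Apply Theorem 2 with
$$a_k=\max\{2^{-\lfloor k/m\rfloor/2}\varepsilon,\ \sqrt L\,\varepsilon^{3/2}/\kappa\}.$$
The sum of these numbers is at most $4m\varepsilon+(T+1)\sqrt L\varepsilon^{3/2}/\kappa$, so $T$ may be of order $\varepsilon^{-2}$. Theorem 1 with $a=0$ gives the matching upper bound.

In part 2, $H_1=1$, $\nu_g=d^{-1/2}$ and $E_k=0$. The gradient bound in (14) does not depend on $d$. If $d\le1/\varepsilon$, then $b_g\ge Cd$, and Lemma 2 gives (3) with $a=c/\sqrt{d\,b_g}$. If $d>1/\varepsilon$, use $a=0$. In both cases Theorem 1 gives the upper bound.

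For the lower bound, the scalar Hoeffding inequality gives $|(\xi_k)_1|\le C\sqrt{\Lambda/(d\,b_g)}$ in the first $C\varepsilon^{-2}$ iterations, with probability at least $0.95$. Apply Theorem 2 with the larger of this number and $\sqrt L\varepsilon^{3/2}/\kappa$. ∎

**Proof of Theorem 3.** Take $m=3$ and write $y=(w,p,q)$. In scaled units, $\|\xi\|\le1$ with probability at least $0.9$. Put
$$N=\Big\lfloor\min\Big\{\frac K{100},\frac{\Delta_0}{4R}\Big\}\Big\rfloor,\qquad\mu=\frac1N,\qquad J=2N+2,\qquad M=\Big\lfloor\frac{c_1D}{\varepsilon R}\Big\rfloor,$$
where $c_1$ is a small absolute constant. The standing condition on $\varepsilon$ gives $M\ge N\ge100$. Note that $1/K\le\mu/100$.

*Choice of the offset.* For $w_*$ uniform on $[N+1,N+2)$, the number $w_*-N\xi_w$ lies within $0.4$ of an integer with probability $0.8$. Fix a value of $w_*$ for which this probability, over $\xi$ alone, is at least $0.8$. With probability at least $0.7$, we then have both $\|\xi\|\le1$ and
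$$w_*-N\xi_w=j+o_w,\qquad j\in\{1,\dots,J\},\qquad|o_w|\le0.4. \tag{15}$$
We work on this event. For $0\le l\le J$ put $\gamma_l=(w_*-l)/N$. Then $|\gamma_l|\le2$ and $o_w=N(\gamma_j-\xi_w)$.

*Routes.* Let $\mathcal B$ be the lattice box
$$[-N,MN]\times[0,1]\times[0,J]\quad\text{in case (i)},\qquad[-N,J]\times[0,M]\times[0,J]\quad\text{in case (ii)}.$$
For $1\le l\le J$, route $l$ is a path with unit steps. It starts at $(l,0,0)$, climbs in $q$ to $(l,0,l)$, moves to $(l,1,l)$, and then remains in the plane $q=l$.

- In case (i), it increases $w$ until it reaches the end of $\mathcal B$.
- In case (ii), it follows row $p$ in the direction $(-1)^p$ within $1\le w\le J$. At the end of the row it moves to row $p+1$. It stops at the end of row $M$.

The routes are disjoint, because they have different $w$ when $p=0$ and different $q$ when $p\ge1$. Each has at least $MN/2$ nodes. We call a node *horizontal* if its successor differs from it in $w$, and *vertical* if its successor differs in $p$ or $q$.

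*The function.* For a node $v$ of route $l$ with successor $v^+$, put $t_v=3(-1)^{v_w+v_p+v_q}$ and
$$Q_v(y)=\tfrac\mu2(w-v_w^+)^2-\gamma_l(w-v_w)+50(p-v_p^+)^2+50(q-v_q^+)^2-52\cdot\mathbf 1[v\text{ vertical}].$$
At the starting node $v_0=(-N,0,0)$, put $t_{v_0}=0$ and
$$Q_{v_0}(y)=\tfrac\mu2\big[(w-w_*)^2-(N+w_*)^2\big]+50p^2+50q^2.$$
At all other lattice points put $Q=t=0$. On $\mathcal B$, define
$$V(w,p,q)=20\max\{-w,0\}-100(p+q)-\begin{cases}4\mu w&\text{in case (i)},\\ \big(\gamma_q+4\mu(-1)^p\big)w&\text{in case (ii)}.\end{cases}$$
Outside $\mathcal B$, put $V(v)=V(\bar v)+2\|v-\bar v\|_1$, where $\bar v$ is the nearest point of $\mathcal B$. These data satisfy the hypotheses of Lemma 5. Start at $x_0=(v_0,0)$.

The range of $V$ on $\mathcal B$ is $\mathcal O(M)$, so $F$ has initial gap $\mathcal O(M)$. In case (ii), $\mathcal B$ has diameter $\mathcal O(M)$, and $V$ grows with slope $2$ outside it. By Lemma 5(3), the function $F_\xi=F+\langle\xi,\cdot\rangle$ then also has initial gap $\mathcal O(M)$. Both gaps are at most $D/(\varepsilon R)$ when $c_1$ is small.

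*The iterates.* Let $v_1,v_2,\dots$ be the nodes of route $j$, omitting the last one, and put $o=(o_w,-\xi_p/100,-\xi_q/100)$. In the cells of $v_0,v_1,\dots$ the Hessian is $\operatorname{diag}(\mu,100,100,KI)\succ0$. Minimizing the model in each cell and using (15), we find that the Newton iterates are
$$x_k=\Big(v_k+o,\ -\frac{t_{v_{k-1}}\mathbf e+\xi_z}{K}\Big),\qquad k\ge1. \tag{16}$$
Each $x_k$ lies in the cell of $v_k$. The first step has length at most $4N\le\Delta_0/R$, and the later steps have length at most $2$. So (16) gives the iterates of STR, provided that all steps are accepted.

At $x_0$ we have $|\partial_wF|=\mu(N+w_*)>2$. For $k\ge1$,
$$\nabla_zF(x_k)=(t_{v_k}-t_{v_{k-1}})\mathbf e-\xi_z,\qquad|t_{v_k}-t_{v_{k-1}}|\in\{3,6\}.$$
Thus $\|\nabla F\|>1$ and $\|\nabla F_\xi\|>1$ at all these iterates.

*Acceptance.* Substituting (16) into Lemma 5(2) gives $F(x_k)=V(v_k)+\Gamma+Y_k$ for $k\ge1$. Here
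$$\Gamma=-\gamma_jo_w+50(o_p^2+o_q^2)-\frac9{2K}$$
does not depend on $k$, and $|\Gamma|\le1$. Since $\|\nabla_zF(x_k)\|\le7$, the remainder satisfies
$$Y_k\in[0,1.25\mu]\ \text{ if }v_k\text{ is horizontal},\qquad Y_k\in[-3,0]\ \text{ if }v_k\text{ is vertical}.$$
In case (ii), the decrease of $h$ is the decrease of $F$ minus $\langle\xi,s_k\rangle$. We check the three kinds of step.

1. **The first step.** Here $P_0\le\mu(3N+2)^2/2+1\le5N$. The value of $V$ drops by at least $20N$, while $\Gamma+Y_1\le1$ and $|\langle\xi,s_0\rangle|\le4N$. The decrease of $h$ exceeds $P_0$.

2. **A step from a vertical node.** Here $P_k\le50+18/K\le51$. The value of $V$ drops by at least $83$, while $Y_k-Y_{k+1}\ge-4$ and $|\langle\xi,s_k\rangle|\le2$. The decrease of $h$ exceeds $P_k$.

3. **A step from a horizontal node.** Here $P_k\le\mu/2+18/K\le\mu$ and $Y_k-Y_{k+1}\ge-1.25\mu$. In case (i), $V$ drops by $4\mu$, which suffices. In case (ii), let $\sigma=(-1)^p$ be the direction of the step. Then $V$ drops by $\sigma\gamma_j+4\mu$, and $\langle\xi,s_k\rangle\le\sigma\xi_w+6/K$. Since $|\gamma_j-\xi_w|\le0.4\mu$, the decrease of $h$ is at least $(4-0.4-0.06-1.25)\mu>P_k$.

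All these steps are accepted. The gradients therefore exceed the tolerance for at least $MN/3$ iterations. Finally,
$$MN\ge\frac{cD}{\varepsilon R}\min\Big\{\frac{\kappa R}{\varepsilon},\frac{\Delta_0}{R}\Big\}\ge\frac{cD\min\{\kappa,L\Delta_0\}}{\varepsilon^2}.\qquad∎$$
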